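# Persistent Gradient Errors Reduce Linear Speedup to Logarithmic Speedup in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with arbitrarily different smooth costs and persistent gradient errors. Each error is random, has mean zero and is independent across agents, but it is drawn only once. We ask whether these errors average out as the network grows. For Lipschitz gradient oracles and $\sigma^2\le L_f\Delta$, the smallest squared gradient norm that can be guaranteed is $\Theta\big(L_f\Delta/\log(1+nL_f\Delta/\sigma^2)\big)$, where $L_f$, $\Delta$ and $\sigma^2$ are the smoothness constant, the initial gap and the variance. The compressed primal–dual SGD algorithm attains this value when stopped early, and unlimited computation and communication cannot improve it. Hence exponentially many agents are needed, whereas polynomially many suffice if the costs are identical or the errors are redrawn a single time. If the oracles are Lipschitz only in mean square, no number of agents suffices, even for strongly convex costs.

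## I. Introduction

A main reason to distribute stochastic optimization is linear speedup: $n$ agents should reduce the gradient noise as a batch of $n$ samples does. Koloskova *et al.* [2] obtained this speedup for nonconvex costs with compressed messages, assuming gradients with bounded second moments. Yi *et al.* [3] used a primal–dual method to obtain it without any bound on the dissimilarity of the local costs. Xie *et al.* [1] added compression to that method. Their algorithm, CP-SGD, has rate $\mathcal O(1/\sqrt{nT})$ after $T$ iterations. Islamov *et al.* [4] and Alghunaim and Yuan [5] have since developed other compressed methods for heterogeneous costs.

Gradient errors may also be systematic. Under the Polyak–Łojasiewicz (P–Ł) condition, Xie *et al.* [1, Theorem 3] showed that CP-SGD with biased gradients reaches a neighborhood of the optimum, but their bound on its size does not decrease with $n$. Similar floors appear in [6], [7], and Shyam and Bullins [8] proved lower bounds for biased oracles. A floor is unavoidable when all agents share one bias. However, the biases of separately calibrated sensors or separately fitted models are naturally independent and centered. At any fixed point, their average has variance $\sigma^2/n$. Does linear speedup return for such biases, still with no bound on dissimilarity?

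For identical costs, one can use each agent for one step of SGD, and the analysis of Ghadimi and Lan [9] gives a squared gradient norm of $\mathcal O(n^{-1/2})$. The lower bounds of Carmon *et al.* [10], Arjevani *et al.* [11] and Chen *et al.* [12] count queries, so they do not constrain agents that may iterate indefinitely. Foster *et al.* [13] and Arora *et al.* [14] allowed unlimited access to each sampled function and obtained the lower bound $\Omega(\sigma^2/n)$. In view of [9], no lower bound for identically distributed samples can decay more slowly than a power of $n$.

We show that heterogeneous costs behave very differently. The contributions are the following.

1. With Lipschitz oracles, CP-SGD stopped early achieves a speedup logarithmic in $n$, for every connected graph and every compressor allowed in [1] (Theorem 1).
2. No procedure improves on this by more than a constant factor, even if the local costs differ only by linear functions (Theorem 2). This is the main result. For uniformly bounded biases, the floor $\sigma^2$ persists until $n$ is exponential in $L_f\Delta/\sigma^2$ (Corollary 1).
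3. If the oracles are Lipschitz only in mean square, a constant fraction of the initial gap remains for every $n$ and every $\sigma>0$, even under strong convexity (Theorem 3).
4. One independent redraw of the errors restores a polynomial speedup (Theorem 4).

Section II gives the model, Section III states the results and Section IV concludes. The proofs are in Appendices A–E.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. The tensor product is $\otimes$, and $\mathbf e_j$ is a standard basis vector. Inequalities between vectors, and the square of a vector, are entrywise. Outside Appendix B, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Distributed Optimization

The agents start at the origin and seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.$$
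Agent $i$ can evaluate a continuous vector field $g_i(\cdot,\xi_i)$ that estimates $\nabla f_i$.

A *procedure* is a measurable rule that maps the $n$ complete functions $g_i(\cdot,\xi_i)$ and an independent random seed to a point $x_{\rm out}$. It may know $n$, $d$ and the constants in the assumptions. Every distributed algorithm is a procedure, regardless of its number of iterations or messages. As in [10], [11], worst cases are taken over all dimensions.

### B. Graph Theory

Messages travel along the edges of an undirected graph $\mathcal G$ with positive weights and Laplacian $L$. The graph matters only in Theorem 1.

### C. Assumptions

**Assumption 1.** $\mathcal G$ is connected.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 3.** The variables $\xi_1,\dots,\xi_n$ are independent, and agent $i$ uses the same $\xi_i$ at every iteration.

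**Assumption 4.** For every $i$ and every deterministic $x$,
$$\mathbb E\,g_i(x,\xi_i)=\nabla f_i(x),\qquad \mathbb E\|g_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2 .$$

**Assumption 5.** Every realization of $g_i(\cdot,\xi_i)$ is $L_f$-Lipschitz.

**Remark 1.** Assumptions 2–4 are the unbiased model of [1] with independence over time removed. Assumption 5 holds when each agent owns a fixed $L_f$-smooth surrogate of its cost.

The accuracy will be governed by the ratio
$$R=nL_f\Delta/\sigma^2 .$$

### D. Compression Method

**Assumption 6.** There are $r>0$ and $\varphi\in(0,1]$ such that the compressor satisfies $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2$ for all $x$. Each call uses fresh randomness.

This is the class used in [1]. It contains Top-$k$ and the usual randomized quantizers.

## III. Compressed Primal–Dual SGD with Persistent Errors

### A. Algorithm Description

With all variables initialized at zero and $\alpha_x\in(0,1/r)$, CP-SGD [1] reads
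$$\begin{aligned}
\hat x_{i,k}&=x^c_{i,k}+\mathcal C(x_{i,k}-x^c_{i,k}),\\
x^c_{i,k+1}&=(1-\alpha_x)x^c_{i,k}+\alpha_x\hat x_{i,k},\\
x_{i,k+1}&=x_{i,k}-\eta\Big(\gamma\sum_jL_{ij}\hat x_{j,k}+\omega v_{i,k}+g_i(x_{i,k},\xi_i)\Big),\\
v_{i,k+1}&=v_{i,k}+\eta\omega\sum_jL_{ij}\hat x_{j,k}.
\end{aligned}$$
Let $\bar x_k=\frac1n\sum_ix_{i,k}$. We stop early by keeping the sum of the step-sizes fixed:
$$\eta T=\tau:=\frac{\log(1+R)}{4L_f},\qquad \gamma=\omega=h/\eta.\tag{1}$$

### B. Convergence Analysis

**Theorem 1.** *Suppose Assumptions 1–6 hold and $R\ge1$. Use (1) with $T\ge L_f\tau$ and a sufficiently small $h>0$ that depends only on $L,r,\varphi,\alpha_x$. Then*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{20L_f\Delta}{\log(1+R)}+\mathcal O\Big(\frac1T\Big).$$
*If the P–Ł condition $\|\nabla f\|^2\ge2\nu(f-f^*)$ also holds, with $0<\nu\le L_f$, then*
$$\mathbb Ef(\bar x_T)-f^*\le4\Delta(1+R)^{-\nu/(4L_f)}+\mathcal O(1/T).$$
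*The constants in $\mathcal O(1/T)$ may depend on everything except $T$. These terms are absent for gradient descent with exact averaging of the $g_i$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The proof is a stability argument in the spirit of Hardt *et al.* [15]. It allows an error of size $\sigma/\sqrt n$ to grow exponentially in $L_f\tau$. The next result shows that the resulting logarithm cannot be avoided.

### C. Lower Bounds

**Theorem 2.** *Let $n\ge1$ and $0<\sigma^2\le L_f\Delta$. For every procedure there is an instance satisfying Assumptions 2–5 on which*
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge\frac{c\,L_f\Delta}{\log(1+R)}.$$
*In this instance every $f_i-f$ is linear, and every $g_i(\cdot,\xi_i)$ is a gradient field.*

*Proof.* See Appendix C. ∎

Thus $\mathbb E\|\nabla f(x_{\rm out})\|^2\le\epsilon^2$ requires
$$n\ge\frac{\sigma^2}{L_f\Delta}\big(e^{cL_f\Delta/\epsilon^2}-1\big).$$
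The construction also covers uniformly bounded errors. Conditionally on the $\xi_i$, such errors are biases of the kind allowed in [1, Theorem 3].

**Corollary 1.** *Let $0<\sigma^2\le L_f\Delta$. Consider the instances that satisfy Assumptions 2–5 and $\|g_i(x,\xi_i)-\nabla f_i(x)\|\le\sigma$ for all $i,x,\xi_i$. Over this class, the minimax value of $\mathbb E\|\nabla f(x_{\rm out})\|^2$ is*
$$\Theta\big(\min\{\sigma^2,\ L_f\Delta/\log(1+n)\}\big).$$

*Proof.* See Appendix C. ∎

**Remark 3.** The instance hides a string $\theta$ and a sign $s$. Each agent reports a few entries of $s\theta$, while the error in its linear term deletes the same entries of $\theta$ from the network sum. Heterogeneity hides the individual linear terms, so the data do not determine $s$. A chain of $\mathcal O(\log(1+R))$ tensor squarings then forces every nearly stationary point to display $s$.

Several ingredients are borrowed. Chains of this general kind go back to [10], and zero-sum linear masks are used in private optimization [17]. The encoding of $\theta$ follows [18], [19]. The failure of estimates at data-dependent queries is the theme of adaptive data analysis [16].

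We next weaken Assumption 5 to its usual mean-square form.

**Theorem 3.** *Let $n\ge1$ and $L_f,\Delta,\sigma>0$. For every procedure there is an instance satisfying Assumptions 2–4 on which*
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge cL_f\Delta,\qquad \mathbb Ef(x_{\rm out})-f^*\ge c\Delta .$$
*In this instance each $f_i$ is $L_f/4$-strongly convex, and $\|g_i(x,\xi_i)-g_i(y,\xi_i)\|_{\rm rms}\le L_f\|x-y\|$ for all $x,y$.*

*Proof.* See Appendix D. ∎

**Remark 4.** These costs satisfy the P–Ł condition. Hence independence over time cannot be removed from the neighborhood guarantees in [1], for CP-SGD or for any other algorithm.

### D. Convergence with One Redraw

**Theorem 4.** *Suppose Assumptions 2–5 hold, except that each agent may also evaluate $g_i(\cdot,\xi_i')$, where $(\xi_i')_i$ is an independent copy of $(\xi_i)_i$. Then some procedure achieves*
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\le17L_f\Delta\,n^{-1/3}+3\sigma^2/n .$$

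*Proof.* See Appendix E. ∎

**Remark 5.** The logarithmic barrier therefore needs both heterogeneity and persistence. It disappears if every agent can split its data into two independent parts. We do not claim that the exponent $1/3$ is optimal.

## IV. Conclusion

Without a bound on dissimilarity, independent persistent errors give only a logarithmic speedup, and CP-SGD stopped early attains it. The lower bounds are worst-case statements. They use very high dimension, very large linear terms and unoptimized constants, so we report no simulations. A matching lower bound for the P–Ł estimate in Theorem 1 remains open, as does the smallest dimension in which Theorem 2 holds.

## Appendix A. Supporting Lemmas

We use two standard facts. First, smoothness gives, for every vector $p$,
$$f(x-\eta p)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2-\tfrac\eta2(1-\eta L_f)\|p\|^2+\tfrac\eta2\|p-\nabla f(x)\|^2.\tag{2}$$
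Second, let $\mathcal K$ be compact and convex, and let $\varepsilon>0$. The function
$$J_{\mathcal K}(y)=\max_{p\in\mathcal K}\big\{\langle y,p\rangle-\tfrac\varepsilon2\|p\|^2\big\}\tag{3}$$
is differentiable. Its gradient is the maximizer and is $1/\varepsilon$-Lipschitz [20].

**Lemma 1.** *Let $Q_a(y)=\sum_ja_jy_j^2/(1+\|y\|^2)$. If all $|a_j|\le1$, then $|Q_a|\le1$, $\|\nabla Q_a\|\le2$ and $\|\nabla^2Q_a\|\le8$. If $a$ is random with all $\mathbb Ea_j^2\le v$, then $\mathbb EQ_a(y)^2\le v$ and $\mathbb E\|\nabla Q_a(y)\|^2\le4v$.*

*Proof.* Put $D=\operatorname{diag}(a)-Q_aI$. Then
$$\nabla Q_a=\frac{2Dy}{1+\|y\|^2},\qquad \nabla^2Q_a=\frac{2D-2y\nabla Q_a^\top-2\nabla Q_a\,y^\top}{1+\|y\|^2}.$$
The claims follow from $2\|y\|\le1+\|y\|^2$ and the inequalities of Jensen and Minkowski. ∎

Both lower bounds use the following setting. Fix positive integers $q,K,N$ with
$$N\ge4(nqK)^2.\tag{4}$$
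There are $N$ *positions*, and $\theta$ is an array of independent uniform signs, each located at one position. A Euclidean space $\mathcal H_0$ is the orthogonal sum of $N$ *blocks*. Each block is attached to $K$ positions, and each position to $K$ blocks. In every block, a vector $\phi(\theta)\in\mathcal H_0$ has a component of norm $N^{-1/2}$ that depends only on the signs at the attached positions. Let $M_j$ be the projection onto the blocks attached to position $j$.

The following variables are independent of $\theta$ and of each other:

- a uniform sign $s$;
- uniform $q$-element sets of positions $E_1,\dots,E_n$, written jointly as $E$;
- a centered isotropic Gaussian vector $\zeta=(\zeta_1,\dots,\zeta_n)$ in the subspace $\sum_i\zeta_i=0$ of $\mathcal H_0^n$.

The instance will be determined by $(s,\theta,\zeta)$, and $\xi_i=E_i$. Define
$$\hat\phi_i=\zeta_i+\Big(1-\frac{nqK}N\Big)^{-1}\Big(I-n\sum_{j\in E_i}M_j\Big)\phi(\theta).\tag{5}$$

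**Lemma 2.** *(i) Given $(s,\theta,\zeta)$, the vector $\hat\phi_i$ has mean $\phi(\theta)+\zeta_i$ and variance at most $4n^2qK/N$. If $q=1$, its squared deviation from the mean always obeys this bound.*

*(ii) Let $Y$ be a function of $(s,\theta,E)$. Suppose that, for each $E$, it is unchanged when $s$ is negated together with a fixed set of signs of $\theta$ located in $\bigcup_iE_i$. If the variance of $\zeta$ is large enough, then every real $w$ computed from $(Y,E,\hat\phi_1,\dots,\hat\phi_n)$ and an independent seed satisfies $\mathbb P(sw\le0)\ge1/4$.*

*Proof.* **(i)** The vectors $M_j\phi(\theta)$ have average $(K/N)\phi(\theta)$, and each lies at squared distance at most $K/N$ from it. Sampling without replacement does not increase the variance of a sum. Also, $nqK/N\le1/4$ by (4).

**(ii)** Knowing the $\hat\phi_i$ is equivalent to knowing their average and their deviations from it. The average is a fixed multiple of $(I-\sum_i\sum_{j\in E_i}M_j)\phi(\theta)$.

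Any two of the $nq$ selections share a block with probability at most $K^2/N$. By (4), with probability at least $7/8$ no two do. On that event the average is a fixed multiple of $\phi(\theta)$ with all blocks attached to $\bigcup_iE_i$ set to zero. Replace the average by this zeroed vector on every outcome.

The deviations equal $\zeta$ plus a vector of the same subspace, which is determined by $(\theta,E)$ and takes finitely many values. For a large enough variance, replacing the deviations by $\zeta$ changes the joint law by at most $1/8$ in total variation.

After both replacements, the negation in the hypothesis preserves the data and the prior. The data are then independent of $s$, so $\mathbb P(sw\le0)\ge1/2$. Undoing the replacements costs at most $1/4$. ∎

## Appendix B. The Proof of Theorem 1

In this appendix, constants may depend on $L,r,\varphi,\alpha_x$. Bold letters denote stacked vectors, and $\bar{\mathbf x}_k$ consists of $n$ copies of $\bar x_k$.

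**(i) Consensus error.** Put
$$\mathbf u_k=\mathbf x_k-\mathbf x_k^c,\qquad U_k=\|\mathbf u_k\|_{\rm rms},\qquad G_k=\|(g_i(x_{i,k},\xi_i))_i\|_{\rm rms}.$$
Assumption 6 gives $\|\hat{\mathbf x}_k-\mathbf x_k\|_{\rm rms}\le CU_k$. It also gives $\|\mathbf u_k-\alpha_x\mathcal C(\mathbf u_k)\|_{\rm rms}\le(1-c_2)U_k$, where $c_2=\alpha_xr(1-\sqrt{1-\varphi})$.

Both components of $(\mathbf x_k-\bar{\mathbf x}_k,\mathbf v_k)$ sum to zero over the agents. On an eigenspace of $L$ with eigenvalue $\lambda>0$, the update of this pair without compression errors or gradients is
$$I+h\begin{pmatrix}-\lambda&-1\\ \lambda&0\end{pmatrix}.$$
The matrix multiplying $h$ is Hurwitz. Hence, in a suitable fixed Euclidean norm, the update contracts by $1-c_1h$ for small $h$. Let $P_k$ be the root mean square of the pair in this norm. Then
$$\begin{aligned}P_{k+1}&\le(1-c_1h)P_k+ChU_k+C\eta G_k,\\ U_{k+1}&\le(1-c_2)U_k+Ch(P_k+U_k)+\eta G_k.\end{aligned}$$
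For small $h$, the quantity $W_k=P_k+\sqrt h\,U_k$ satisfies $W_{k+1}\le(1-c_1h/2)W_k+C\eta G_k$. Fix such an $h$. Since $W_0=0$, we obtain $P_k\le C\eta\max_{j<k}G_j$.

Moreover, $\|\bar{\mathbf x}_k\|_{\rm rms}\le\eta\sum_{j<k}G_j$. Assumption 5 now yields $G_k\le G_0+C\eta L_f\sum_{j<k}G_j$, so $G_k\le G_0e^{CL_f\tau}$ for $k\le T$. Therefore $\max_{k\le T}P_k=\mathcal O(1/T)$.

**(ii) Comparison with exact gradient descent.** Let $y_0=0$ and $y_{k+1}=y_k-\eta\nabla f(y_k)$. These points are deterministic, so
$$\Big\|\frac1n\sum_ig_i(y_k,\xi_i)-\nabla f(y_k)\Big\|_{\rm rms}\le\frac\sigma{\sqrt n}.$$
We have $\bar x_{k+1}=\bar x_k-\frac\eta n\sum_ig_i(x_{i,k},\xi_i)$. Thus $D_k=\|\bar x_k-y_k\|_{\rm rms}$ obeys
$$D_{k+1}\le(1+\eta L_f)D_k+\eta\big(\sigma/\sqrt n+\mathcal O(1/T)\big).$$
Using (1) and $R\ge1$, we obtain for $k\le T$
$$L_f^2D_k^2\le e^{2L_f\tau}\frac{\sigma^2}n+\mathcal O(1/T)\le\frac{2L_f\Delta}{\sqrt{1+R}}+\mathcal O(1/T).\tag{6}$$
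By (2), $\frac1T\sum_{k<T}\|\nabla f(y_k)\|^2\le2\Delta/\tau$. The first claim follows from (6), the bound $\log(1+R)\le\sqrt{1+R}$, and
$$\mathbb E\|\nabla f(\bar x_k)\|^2\le2\|\nabla f(y_k)\|^2+2L_f^2D_k^2.$$

Under the P–Ł condition, (2) gives $f(y_T)-f^*\le e^{-\nu\tau}\Delta$. Smoothness gives $f(x)-f^*\le2(f(y)-f^*)+L_f\|x-y\|^2$, and (6) proves the second claim. With exact averaging there is no consensus error, so the terms $\mathcal O(1/T)$ vanish. ∎

## Appendix C. The Proof of Theorem 2

### A. Notations and useful lemmas

Fix the absolute constants
$$\Lambda=200^2,\qquad\rho=\frac1{4\Lambda},\qquad\varepsilon=\frac\rho{300\Lambda},\qquad B=1+\frac6\varepsilon.$$
The integers $m\ge2$ and $q\ge1$ will be chosen at the end so that (4) holds with
$$N=2^m,\qquad\delta=\frac{\rho^{4/\rho}}{4m},\qquad K=\lceil8m/\delta\rceil=\mathcal O(m^2).$$
Positions and blocks are both indexed by $\mathbb F_2^m$. A *string* has one sign at each position, and $d_H$ is the normalized Hamming distance between strings.

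Given $S\subset\mathbb F_2^m$ of size $K$, attach block $u$ to the positions $u+S$. A *letter* is a pair $(u,\alpha)$ with $\alpha\in\{\pm1\}^S$. It assigns the sign $\alpha_l$ to position $u+l$. Let $\mathcal A$ be the set of letters, let $\mathcal H_t=\mathbb R^{\mathcal A^{2^t}}$, and define
$$\phi(\theta)=N^{-1/2}\sum_u\mathbf e_{(u,(\theta_{u+l})_{l\in S})}\in\mathcal H_0.$$

**Lemma 3.** *The set $S$ can be chosen so that $d_H(\theta,\psi)>\delta$ implies $\langle\phi(\theta),\phi(\psi)\rangle\le1/2$.*

*Proof.* Draw $K$ independent uniform elements of $\mathbb F_2^m$. By (4), they are distinct with probability at least $7/8$. By Hoeffding's inequality, the probability that some nontrivial character has squared average above $\delta/2$ on them is at most $2^{m+1}e^{-K\delta/4}<1/2$. Fix a set $S$ for which neither failure occurs.

Let $\theta$ and $\psi$ differ on a set of density $p>\delta$. For uniform $u$, the fraction of $u+S$ in that set has mean $p$. By Parseval's identity, its variance is at most $\delta p/2$. By Chebyshev's inequality, it vanishes with probability at most $1/2$. That probability equals $\langle\phi(\theta),\phi(\psi)\rangle$. ∎

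Note that $\phi(\psi)^2$ is a probability distribution on letters. Let $\mathcal M_t(\psi)$ be the convex hull of the product distributions
$$\phi(\psi_1)^2\otimes\cdots\otimes\phi(\psi_{2^t})^2\quad\text{with all }d_H(\psi_j,\psi)\le t\delta.$$
Define the nonempty compact sets
$$\mathcal S_t(\psi)=\big\{e\in\mathcal H_t:\ e\ge0,\ \|e\|=1,\ e^2\le\Lambda^{2^t-1}\mu\text{ for some }\mu\in\mathcal M_t(\psi)\big\}.$$
In particular, $\mathcal S_0(\psi)=\{\phi(\psi)\}$. These sets are designed to survive squaring, mixing and normalization.

**Lemma 4.** *Let $b=\sum_j\lambda_je_j\otimes e_j$, where $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, $e_j\in\mathcal S_t(\psi_j)$ and $d_H(\psi_j,\theta)\le\delta$. If $\|b\|\ge1/200$, then $b/\|b\|\in\mathcal S_{t+1}(\theta)$.*

*Proof.* Let $\mu_j\in\mathcal M_t(\psi_j)$ correspond to $e_j$. The Cauchy–Schwarz inequality in each entry gives
$$(b/\|b\|)^2\le\Lambda\sum_j\lambda_je_j^2\otimes e_j^2\le\Lambda^{2^{t+1}-1}\sum_j\lambda_j\,\mu_j\otimes\mu_j.$$
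By the triangle inequality for $d_H$, each $\mu_j\otimes\mu_j$ belongs to $\mathcal M_{t+1}(\theta)$. Normalizing the weights can only increase the right-hand side. ∎

The coordinates of $\mathcal H_m$ are *words* $W$ of $N$ letters. To decode a word, retain only its first letter from each block that occurs in it. Let $D_j(W)$ be $1/K$ times the sum of the signs that the retained letters assign to position $j$. Then $|D_j(W)|\le1$. Put
$$\Gamma(W)=\frac1N\sum_j\theta_jD_j(W)\in[-1,1].$$

**Lemma 5.** *Every $e\in\mathcal S_m(\theta)$ satisfies $\sum_W\Gamma(W)e_W^2\ge\rho/16$.*

*Proof.* Call a letter bad if more than a quarter of its signs disagree with $\theta$. Consider one of the products that define $\mathcal M_m(\theta)$. Its letters are independent and have uniform blocks. By Markov's inequality, each is bad with probability at most $4m\delta=\rho^{4/\rho}$. A union bound over at most $2^N$ subsets shows that each of the following events has probability at most $(2\rho)^N$:

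- at most $\rho N$ different blocks occur;
- at least $\rho N/4$ letters are bad.

Under $e^2$, their union therefore has probability at most $2(2\rho\Lambda)^N=2^{1-N}$.

The number $N\Gamma(W)$ is the sum, over the retained letters $(u,\alpha)$, of $\frac1K\sum_l\alpha_l\theta_{u+l}$. A summand is at least $1/2$ for a letter that is not bad, and at least $-1$ otherwise. Outside the two events, $\Gamma(W)\ge\rho/2-3\rho/8=\rho/8$. The mean under $e^2$ is thus at least $\rho/8-2^{2-N}$. This is at least $\rho/16$ because $N\ge4K^2\ge24$. ∎

### B. The global cost

For $1\le t\le m$, let $J_t$ be the function (3) associated with
$$\mathcal K_t=\operatorname{conv}\big\{(\phi(\psi),\tfrac12e,e\otimes e):\ \psi\text{ a string},\ e\in\mathcal S_{t-1}(\psi)\big\}.$$
This set does not depend on $\theta$ or $s$, and its elements have norm at most $3/2$.

The decision variable is $x=(z_1,\dots,z_m,y_0,\dots,y_m,w)$, where $z_t\in\mathcal H_0$, $y_t\in\mathcal H_t$ and $w\in\mathbb R$. Define
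$$f(x)=\tfrac12\|x\|^2-B\sum_{t=1}^m\langle\phi(\theta),z_t\rangle-\sum_{t=1}^mJ_t(z_t,y_{t-1},y_t)-\varepsilon\sin(w)\,Q_{s\Gamma}(y_m).\tag{7}$$

Each variable occurs in at most two of the $J_t$. By Lemma 1, $f$ is therefore $C_1$-smooth for an absolute constant $C_1\ge1$. This remains true if $\phi(\theta)$ is replaced by any vector and $s\Gamma$ by any coefficients in $[-1,1]$. Moreover,
$$f(0)\le\tfrac98\varepsilon m,\qquad f(x)\ge\tfrac12\|x\|^2-(B+3)\sqrt m\,\|x\|-\varepsilon.$$
Hence $f(0)-f^*\le C_2m$ for an absolute constant $C_2\ge1$.

**Lemma 6.** *If $sw\le0$, then $\|\nabla f(x)\|\ge\varepsilon^2/2$.*

*Proof.* We may assume $\|\nabla f(x)\|\le\varepsilon$. Write the gradient of $J_t$ as a finite convex combination,
$$p_t=(\bar\phi_t,\tfrac12a_t,b_t)=\sum_j\lambda_j\big(\phi(\psi_j),\tfrac12e_j,e_j\otimes e_j\big).$$
All these vectors are nonnegative. Put $\beta_t=\|b_t\|\le1$, and set $b_0=0$, $a_{m+1}=0$ and $\beta_0=\beta_{m+1}=0$. Jensen's inequality gives
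$$\beta_t^2=\sum_{j,l}\lambda_j\lambda_l\langle e_j,e_l\rangle^2\ge\|a_t\|^4.\tag{8}$$

**(i) An inequality for consecutive levels.** By (7) and Lemma 1, the point $(z_t,y_{t-1},y_t)$ lies within $3\varepsilon$ of
$$X_t=\big(B\phi(\theta)+\bar\phi_t,\ \ b_{t-1}+\tfrac12a_t,\ \ b_t+\tfrac12a_{t+1}\big).$$
Take any $e\in\mathcal S_{t-1}(\theta)$ and let $p'=(\phi(\theta),\frac12e,e\otimes e)\in\mathcal K_t$. Since $p_t$ is the maximizer in (3) and $\|p_t-p'\|\le3$,
$$\langle X_t,p_t-p'\rangle\ge-\tfrac98\varepsilon-9\varepsilon\ge-11\varepsilon.$$
Let $r_t=\langle\phi(\theta),\bar\phi_t\rangle$. The first component contributes
$$-B(1-r_t)+\|\bar\phi_t\|^2-r_t\le-(B-1)(1-r_t)$$
to this inner product. For the other two components we use nonnegativity and (8). This yields
$$(B-1)(1-r_t)+\tfrac12\langle b_{t-1},e\rangle\le\tfrac12\beta_{t-1}\sqrt{\beta_t}+\tfrac14\beta_t+\beta_t^2+\tfrac12\beta_t\sqrt{\beta_{t+1}}+11\varepsilon.\tag{9}$$

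**(ii) Distant strings have little weight.** The right-hand side of (9) is at most $3$, so $1-r_t\le\varepsilon/2$. By Lemma 3, the indices $j$ with $d_H(\psi_j,\theta)>\delta$ have total weight at most $\varepsilon$. Delete them from $b_t$ and call the result $b_t'$. Then $0\le b_t'\le b_t$ and $\|b_t-b_t'\|\le\varepsilon$. If $\beta_t\ge0.01$, Lemma 4 gives
$$e_t^*:=b_t'/\|b_t'\|\in\mathcal S_t(\theta),\qquad\langle b_t,e_t^*\rangle\ge\beta_t-\varepsilon.\tag{10}$$

**(iii) The chain reaches its last level.** Since $a_1=\bar\phi_1$, (8) gives $\beta_1\ge r_1^2\ge0.01$. Suppose that the largest index whose $\beta$ is at least $0.01$ is $t-1<m$. Then $\beta_t,\beta_{t+1}<0.01$. Applying (9) with $e=e_{t-1}^*$ and using (10), we obtain
$$0.0045\le0.45\,\beta_{t-1}\le0.0031+11.5\,\varepsilon.$$
This is false because $\varepsilon<10^{-4}$. Hence $\beta_m\ge0.01$.

**(iv) The last level determines the sign.** We have $\|y_m-b_m'\|\le4\varepsilon$ and $\Lambda^{-1}\le\|b_m'\|^2\le1$. By (10) and Lemmas 1 and 5,
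$$Q_\Gamma(y_m)\ge\frac1{2\Lambda}\cdot\frac\rho{16}-8\varepsilon\ge\varepsilon.$$
Since $sw\le0$,
$$-s\,\partial_wf=|w|+\varepsilon\cos(w)\,Q_\Gamma(y_m).$$
This is at least $\varepsilon^2/2$ if $|w|\le1$, and at least $1-\varepsilon$ otherwise. ∎

### C. The proof of Theorem 2

**(i) The oracles.** Let $\hat f_i$ be (7) with $\phi(\theta)$ replaced by the vector $\hat\phi_i$ of (5), and with $s\Gamma(W)$ replaced by
$$\hat\Gamma_i(W)=\frac1q\sum_{j\in E_i}s\theta_jD_j(W)\in[-1,1].$$
Set $g_i=\nabla\hat f_i$. Every realization of $g_i$ is $C_1$-Lipschitz.

For each word, $\hat\Gamma_i(W)$ has mean $s\Gamma(W)$ and variance at most $1/q$. The cost depends affinely on both replaced quantities, so
$$f_i:=\mathbb E_{E_i}\hat f_i=f-B\sum_t\langle\zeta_i,z_t\rangle.$$
These costs average to $f$. The two errors act on different variables, so Lemmas 1 and 2(i) give
$$\mathbb E_{E_i}\|g_i(x,E_i)-\nabla f_i(x)\|^2\le\frac5q+\frac{4B^2mn^2qK}N.\tag{11}$$

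**(ii) The available information.** The functions $\hat f_i$ are determined by $E$, the $\hat\phi_i$, and $Y=(s\theta_j)_{j\in\bigcup_iE_i}$. Negating $s$ and all these $\theta_j$ preserves $Y$. By Lemmas 2(ii) and 6, every procedure satisfies
$$\mathbb E\|\nabla f(x_{\rm out})\|^2\ge\varepsilon^4/16\tag{12}$$
on average over $(s,\theta,\zeta)$, and hence for some fixed value of this triple.

**(iii) Parameters and scaling.** Let $\varrho=L_f\Delta/\sigma^2\ge1$ and $q=\lceil10\varrho\rceil$. Recall that $R=n\varrho$ and $K=\mathcal O(m^2)$. Therefore (4) holds, and (11) is at most $1/\varrho$, as soon as $2^m\ge Cm^4R^2$. We can thus take $m=\lceil C\log(1+R)\rceil$.

Replace each cost $F$ by
$$x\mapsto\frac\Delta{C_2m}\,F\Big(x\sqrt{\frac{L_fC_2m}{C_1\Delta}}\Big).\tag{13}$$
The Lipschitz constant becomes $L_f$, and the gap is at most $\Delta$. Squared gradients and variances are multiplied by $L_f\Delta/(C_1C_2m)\le L_f\Delta$. Assumptions 2–5 follow, and (12) becomes the stated bound. ∎

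### D. The proof of Corollary 1

Take $q=1$ and $m=\lceil C\log(1+n)\rceil$, with $C$ large enough that (4) holds and $N\ge8B^2mn^2K$. By Lemmas 1 and 2(i), the squared error before scaling is always at most
$$20\varepsilon^2+4B^2mn^2K/N\le1.$$
Apply (13) with $\Delta$ replaced by $\min\{\Delta,C_1C_2m\sigma^2/L_f\}$. Squared gradients are multiplied by $\min\{L_f\Delta/(C_1C_2m),\sigma^2\}$. The errors are then bounded by $\sigma$, and (12) gives the lower bound.

For the upper bound, run gradient descent with exact averaging and output a uniformly chosen iterate. With step-size $1/L_f$, (2) gives $2L_f\Delta/T+\sigma^2$ for any $T$. With the choice (1), Theorem 1 gives $20L_f\Delta/\log(1+n)$, since $R\ge n$. Use the better of the two. ∎

## Appendix D. The Proof of Theorem 3

Use the setting of Lemma 2 with $K=1$. Position $j$ now carries $n$ signs, $\theta_j=(\theta_{j,1},\dots,\theta_{j,n})$. Block $j$ is $\mathbb R^{\{\pm1\}^n}$, and the component of $\phi(\theta)$ in it is $N^{-1/2}\mathbf e_{\theta_j}$.

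**(i) The costs.** Write $z=(z_j)_j\in\mathcal H_0$ and define
$$A_{ij}(z)=\theta_{j,i}\,\frac{2N\sum_{\alpha\in\{\pm1\}^n}\alpha_iz_{j,\alpha}^2}{1+N\|z_j\|^2},\qquad G_i=\frac1{N(N-1)}\sum_{j\ne l}A_{ij}A_{il}.$$
At $z=\phi(\theta)$, all $A_{ij}$ and $G_i$ equal $1$.

A function $\frac1N\sum_jF_j(\sqrt Nz_j)$ inherits any common bounds on the values, gradients and Hessians of the $F_j$. By Lemma 1, this applies to $\bar A_i=\frac1N\sum_jA_{ij}$ and to $\frac1N\sum_jA_{ij}^2$. Since
$$(N-1)G_i=N\bar A_i^2-\frac1N\sum_jA_{ij}^2,$$
the value, gradient and Hessian of $G_i$ are bounded by absolute constants.

For a small absolute constant $\varepsilon>0$, put
$$f_i(z,w)=\tfrac12\|z\|^2+\tfrac12w^2-\langle\phi(\theta)+\zeta_i,z\rangle-\varepsilon s\sin(w)\,G_i(z).$$
Then $\frac12I\preceq\nabla^2f_i\preceq2I$ and $f(0)-f^*\le1$.

If $\|\nabla f\|\le\varepsilon$, then $\|z-\phi(\theta)\|\le C\varepsilon$, so all $G_i(z)\ge1/2$. Examining $\partial_wf$ as in step (iv) of Lemma 6, we find that
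$$sw\le0\quad\Longrightarrow\quad\|\nabla f(z,w)\|\ge\varepsilon/4.\tag{14}$$

**(ii) The oracles.** Let
$$H_i=\frac sq\sum_{j\in E_i}A_{ij},\qquad V_i=\frac1{N-q}\sum_{j\notin E_i}A_{ij},$$
and define
$$g_i(z,w)=\big(z-\hat\phi_i-2\varepsilon\sin(w)H_i\nabla V_i,\ \ w-\varepsilon\cos(w)H_iV_i\big).$$
For $j\ne l$, we have $\mathbb P(j\in E_i,\ l\notin E_i)=q(N-q)/(N(N-1))$. Therefore $\mathbb E[H_iV_i]=sG_i$ and $\mathbb E[2H_i\nabla V_i]=s\nabla G_i$. Together with Lemma 2(i), this proves unbiasedness.

Next,
$$\mathbb E|H_i-s\bar A_i|^2\le4/q,\qquad |V_i-\bar A_i|+\|\nabla V_i-\nabla\bar A_i\|\le C\sqrt{q/N}.$$
The variance of $g_i$ is thus at most $C(1/q+n^2q/N)$. It can be made arbitrarily small by choosing first $q$ and then $N$ large.

The functions $V_i$ and $\nabla V_i$ are bounded and Lipschitz with absolute constants, and $|H_i|\le2$. By Jensen's inequality,
$$\mathbb E|H_i(z)-H_i(z')|^2\le\frac1N\sum_j|A_{ij}(z)-A_{ij}(z')|^2\le16\|z-z'\|^2.$$
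Hence $g_i$ is Lipschitz in mean square with constant $1+C\varepsilon\le2$.

**(iii) The available information.** Besides $E_i$ and $\hat\phi_i$, the field $g_i$ depends only on $s\theta_{j,i}$ for $j\in E_i$ and on $\theta_{j,i}$ for $j\notin E_i$. Negating $s$ and all $\theta_{j,i}$ with $j\in E_i$ preserves these data for every agent.

Lemma 2(ii) and (14) give $\mathbb E\|\nabla f(x_{\rm out})\|^2\ge\varepsilon^2/64$ on some instance. Smoothness gives $f-f^*\ge\|\nabla f\|^2/4$. To finish, make the variance at most $2\sigma^2/(L_f\Delta)$, replace each $f_i$ by $\Delta f_i\big(\sqrt{L_f/(2\Delta)}\,\cdot\big)$, and scale the oracles accordingly. ∎

## Appendix E. The Proof of Theorem 4

We use the recursive estimator of [21], [22], with the first draw reserved for its initialization. Let $M=\lfloor n^{2/3}\rfloor$ and $\eta=1/(6L_f\sqrt M)$. Start from $x_0=0$ and $p_0=\frac1n\sum_ig_i(0,\xi_i)$. With independent uniform agents $I_k$, set
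$$x_{k+1}=x_k-\eta p_k,\qquad p_{k+1}=p_k+g_{I_k}(x_{k+1},\xi'_{I_k})-g_{I_k}(x_k,\xi'_{I_k}).$$
Let $\mathcal F_k$ be generated by all the $\xi_i$ and by $(I_j,\xi'_{I_j})_{j<k}$. Both $x_k$ and $x_{k+1}$ are $\mathcal F_k$-measurable.

The increment of the error $p_k-\nabla f(x_k)$ has norm at most $2L_f\eta\|p_k\|$. At most $k$ second draws have been exposed, and the others are conditionally unbiased. The conditional mean of the increment therefore has norm at most $(k/n)\,2L_f\eta\|p_k\|$.

Split the error into its initial value, a martingale and the sum of these conditional means. With $\Sigma=\sum_{j<M}\mathbb E\|p_j\|^2$, we obtain for $k<M$
$$\mathbb E\|p_k-\nabla f(x_k)\|^2\le\frac{3\sigma^2}n+12L_f^2\eta^2\Big(1+\frac{M^3}{n^2}\Big)\Sigma\le\frac{3\sigma^2}n+\frac{2\Sigma}{3M}.$$
Summing (2) and using $1-\eta L_f\ge2/3$ gives
$$\frac1M\sum_{k<M}\mathbb E\|\nabla f(x_k)\|^2\le\frac{12L_f\Delta}{\sqrt M}+\frac{3\sigma^2}n.$$
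Output a uniformly chosen iterate and use $M\ge n^{2/3}/2$. ∎
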